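\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}
\title{A Perturbed Proximal Gradient Multiplier Method with Spectrum-Dependent Complexity for Nonconvex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the number of proximal evaluations needed to find an $\epsilon$-KKT point of a linearly constrained problem whose blocks are sums of smooth and weakly convex terms. No rank, range or Slater condition is assumed, and the best bound we know in this setting is $\cO(\epsilon^{-3})$.
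We combine the perturbed Lagrangian of PPG-ADMM with a cutting-plane multiplier update, and obtain a bound that depends on all singular values of the constraint matrix.
It is never worse than $\cO(\epsilon^{-3})$. It is $\cO(\epsilon^{-8/3})$ for bounded Frobenius norm, and $\cO(\epsilon^{-2-1/(1+\alpha)})$ when the $i$th singular value is $\cO(i^{-\alpha})$. These bounds are free of the dimension.
If the tolerance is imposed on each constraint separately, $\tilde\cO(\epsilon^{-8/3})$ evaluations suffice for every matrix with bounded rows.
A lower bound shows that the exponents of the feasibility tolerance cannot be improved.
The method uses the constraint matrix explicitly and needs more arithmetic per evaluation than ADMM.
\end{abstract}

\section{Introduction}
Multiplier methods such as ADMM are widely applied to Nonconvex Composite Optimization Problems (NCOPs), including matrix decomposition and resource sharing among agents. Their cost is often dominated by proximal evaluations, each of which may require a matrix factorization or a round of communication. It is therefore natural to ask how few evaluations suffice.

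The problem treated here is
\begin{equation}\label{P}
\min_{x,z}\ F(x)+H(z)\quad\text{s.t.}\quad Ax+Bz=c\in\R^p,
\end{equation}
where $F=F^0+F^1$ and $H=H^0+H^1$, the terms $F^0,H^0$ are smooth, and $F^1,H^1$ are weakly convex. Most analyses of nonconvex ADMM, such as \cite{wang}, rely on two conditions:
\begin{itemize}
\item[C1:] the range of $B$ contains $c$ and the range of $A$;
\item[C2:] $H$ is smooth.
\end{itemize}

Zhou, Shi, Guo, Cao and Abdel-Aty \cite{zhou} dispense with both by perturbing the multiplier update with a parameter $\beta>0$. Their main theorem states that the resulting method, PPG-ADMM, reaches an approximate KKT (AKKT) point in $\cO(\epsilon^{-2})$ iterations, and an $\epsilon$-KKT point in a number of the same order when $\beta$ is the reciprocal of that number. However, the hidden constant grows at least like $1/\beta$, and the second assertion fails as stated (Remark~\ref{rem:source}). With the choice $\beta\asymp\epsilon^{-2\cdot(-1)}=\epsilon^2$ that their feasibility estimate requires, the argument yields at best $\cO(\epsilon^{-4})$.

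Accelerated penalty methods achieve $\cO(\epsilon^{-3})$ \cite{kmm}. This bound sees $M=[A\ B]$ only through its largest singular value. We show that the remaining singular values matter. TABLE~\ref{tab} compares the bounds, and the contributions are as follows.

\begin{table*}[t]
\centering
\caption{Proximal evaluations needed for an $\epsilon$-KKT point.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Further assumptions & Data of $M$ in the bound & Bound\\
\midrule
\cite{hh,sun} & (nearly) feasible start & $\sigma_1$ & $\cO(\epsilon^{-4})$\\
\cite{zhou}, in view of Remark~\ref{rem:source} & coercivity & $\sigma_1$ & $\cO(\epsilon^{-4})$ at best\\
\cite{kmm} & no constraint qualification & $\sigma_1$ & $\cO(\epsilon^{-3})$\\
\cite{lmx} & Slater point, compact domain & $\sigma_1$, multiplier bound & $\tilde\cO(\epsilon^{-5/2})$\\
\midrule
This paper & none & $\sigma_1$ & $\cO(\epsilon^{-3})$\\
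 & none & $\|M\|_F$ & $\cO(\epsilon^{-8/3})$\\
 & none & $\sup_i i^{\alpha}\sigma_i$ & $\cO(\epsilon^{-2-1/(1+\alpha)})$\\
 & none & $\operatorname{rank}M$, $\ln\sigma_1$ & $\cO(\epsilon^{-2}\ln(1/\epsilon))$\\
This paper, entrywise feasibility & none & largest row norm, $\ln p$ & $\tilde\cO(\epsilon^{-8/3})$\\
\bottomrule
\end{tabular}
\end{table*}

\textbf{Spectrum-Dependent Complexity}. Under weaker assumptions than those of \cite{zhou}, and from any starting point, our method uses $\cO(\epsilon^{-2})$ gradients and, apart from an additive logarithm, $\cO(N\epsilon^{-2})$ proximal evaluations. Here $N$ is the least positive integer with
\[
\textstyle\sum_i\ln_+\!\big(32\sigma_i/(N\sqrt{\tau\beta})\big)\le N/5,
\]
and $\tau$ bounds the curvature of the objective. Thus the factor $1/\beta$ of \cite{zhou} becomes at most $\beta^{-1/2}$ in general, and $\beta^{-1/3}$ in terms of the Frobenius norm.

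\textbf{Entrywise Feasibility}. If each constraint must hold to within $\epsilon$, the exponent drops from $3$ to $8/3$ with no spectral decay at all.

\textbf{Sharpness in the Feasibility Tolerance}. We prove a lower bound for each prescribed spectrum. It matches the upper bound up to logarithms for convex problems, and it shows in general that our exponents of the feasibility tolerance are optimal. We do not prove joint optimality in both tolerances for nonconvex problems.

\subsection*{Related Work}
Perturbed multiplier updates for NCOPs were studied in \cite{hh}, and \cite{sun} obtains $\cO(\epsilon^{-4})$ with a dual descent step. Faster rates than that of \cite{kmm} have required more structure. Under Slater's condition, $\tilde\cO(\epsilon^{-5/2})$ is available \cite{lmx}, and \cite{li} reaches the exponent $5/2$ in a single loop for Lipschitz nonsmooth terms. For polyhedral indicators, $\cO(\epsilon^{-2})$ holds with an error-bound constant \cite{zl}. Bounds involving the condition number of the constraints appear in \cite{llx}. Dual cutting planes are known to help when there are few constraints \cite{xu}, and our rank bound is of that kind. The intermediate exponents in TABLE~\ref{tab} do not follow by choosing the better of acceleration and cutting planes; they come from using both in one procedure.

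Several ingredients are borrowed. The inner step is that of Lan's accelerated level method \cite{lan}. One of our two centers is the classical center of gravity \cite{bv}, taken for a Gaussian measure. The other is the Steiner point, and our estimate of its movement adapts the analysis of nested convex body chasing in \cite{bklls}. Stable centers of level sets have, to our recollection, also been applied recently to the convex problems posed by Guzm\'an \cite{guzman}, and we claim no priority for that convex ingredient. Spectrum-dependent bounds are classical for conjugate gradients \cite{al}, but our dual function is not quadratic. The idea of reducing a tracked error by only a constant factor per subproblem is used in \cite{pan}. Our lower bound uses a split chain as in \cite{ws}.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $\mathbb B_q$ is the unit $\ell_q$ ball of $\R^p$, and $q'=q/(q-1)$. The singular values of $M$ are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros, and $\varrho$ is its largest row norm. We write $\ln_+t=\ln\max\{t,1\}$. The symbol $\tilde\cO$ hides logarithmic factors, including powers of $\ln p$. The vector $\xi$ is standard Gaussian.

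\section{Preliminaries}
This section collects the notions and known facts used below.

\begin{definition}
(Weak Convexity): A proper closed function $g$ is $\gamma$-weakly convex if $g+\frac\gamma2\|\cdot\|^2$ is convex. We then put $\partial g(w)=\partial(g+\frac\gamma2\|\cdot\|^2)(w)-\gamma w$ and, for $\tau>\gamma$,
\[
\prox_g^\tau(v)=\arg\min_w\{g(w)+\tfrac\tau2\|w-v\|^2\}.
\]
\end{definition}

\begin{lemma}[{\cite[Ch.~5]{beck}}]\label{lem:conv}
(i) If $\Theta$ is proper, closed and $\mu$-strongly convex, then $\Theta^*$ is convex and $1/\mu$-smooth, and
\[
\Theta^*(v')-\Theta^*(v)-\ip{\nabla\Theta^*(v)}{v'-v}\ge\tfrac\mu2\|\nabla\Theta^*(v')-\nabla\Theta^*(v)\|^2 .
\]
(ii) For $q\in(1,2]$, the function $\frac12\|\cdot\|_q^2$ is differentiable and $(q-1)$-strongly convex for $\|\cdot\|_q$. Its conjugate is $\frac12\|\cdot\|_{q'}^2$.
\end{lemma}

\begin{lemma}\label{lem:prob}
(i) (Gr\"unbaum's inequality \cite[Lemma 5.12]{lv}) For a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.

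(ii) (\v Sid\'ak's inequality \cite{sidak}) For a centered Gaussian vector $X$ and any vectors $\theta_t$,
\[
\textstyle\Pr(|\ip{\theta_t}{X}|\le m\ \forall t)\ge\prod_t\Pr(|\ip{\theta_t}{X}|\le m).
\]

(iii) (Gaussian Poincar\'e inequality) If $\chi$ is $l$-Lipschitz, then $\operatorname{Var}\chi(\xi)\le l^2$.

(iv) (Steiner point, see \cite{bklls}) If $K$ is nonempty, compact and convex with support function $h_K$, then $\E[\xi h_K(\xi)]=\E\nabla h_K(\xi)\in K$.
\end{lemma}

The geometry of $M$ enters the analysis only through the next notion.

\begin{definition}\label{def:loc}
(Locator): An $(N,m)$-locator for $Y\subset\R^d$ is a rule that proposes points $\hat y_1,\dots,\hat y_N$. After each proposal $\hat y_t$ it receives a unit vector $\theta_t$, on which later proposals may depend. We require that, whatever the $\theta_t$ are, no $y\in Y$ satisfies
\begin{equation}\label{loc}
\ip{\theta_t}{y-\hat y_t}\le-m\quad\text{for all }t=1,\dots,N.
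\end{equation}
\end{definition}

\section{Algorithm Development}
Write $w=(x,z)\in\R^d$ and $r(w)=Mw-c$. Put $f(w)=F^0(x)+H^0(z)$, $g(w)=F^1(x)+H^1(z)$ and $\phi=f+g$.

\begin{assumption}\label{as1}
The function $f$ is $L$-smooth, $g$ is $\gamma$-weakly convex, and $\phi_*=\inf\phi>-\infty$. Some $\bar w\in\operatorname{dom}g$ satisfies $r(\bar w)=0$.
\end{assumption}

Coercivity and the existence of a KKT point, both assumed in \cite{zhou}, are not needed.

\begin{assumption}\label{as2}
The starting point $u^0\in\R^d$ is arbitrary. The parameters $\tau,\Delta>0$ satisfy $\tau\ge2(L+\gamma)$ and
\[
\Delta\ge\phi(\bar w)-\phi_*+\tau\|\bar w-u^0\|^2 .
\]
\end{assumption}

The method needs $\Delta$ but not $\bar w$. If $u^0$ is feasible, any bound on $\phi(u^0)-\phi_*$ serves as $\Delta$. A \emph{proximal evaluation} returns $w=\prox_g^\tau(v)$ and the value $g(w)$. It splits into one evaluation for $F^1$ and one for $H^1$. Computations that involve only $M$, $c$ and earlier answers are taken to be exact and are not counted.

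Fix $\beta>0$ and $q\in(1,2]$, and use the perturbation $\psi(\lambda)=\frac\beta2\|\lambda\|_q^2$. The choice $q=2$ is that of \cite{zhou}. At a center $u$, define the model
\[
Q_u(w)=f(u)+\ip{\nabla f(u)}{w-u}+g(w)+\tfrac\tau2\|w-u\|^2 .
\]
The perturbed Lagrangian $Q_u(w)-\ip{\lambda}{r(w)}-\psi(\lambda)$ is minimized over $w$ by the proximal gradient step
\begin{equation}\label{step}
w_u(\lambda)=\prox_g^\tau\big(u-\tau^{-1}[\nabla f(u)-M^\top\lambda]\big).
\end{equation}
Let $\Omega=(g+\frac\tau2\|\cdot\|^2)^*$ and $v_u=\tau u-\nabla f(u)$. The minimum value is $C_u-D_u(\lambda)$, where $C_u$ does not depend on $\lambda$ and
\[
D_u=J_u+\psi,\qquad J_u(\lambda)=\Omega(v_u+M^\top\lambda)-\ip{\lambda}{c}.
\]
We have $\nabla\Omega(v_u+M^\top\lambda)=w_u(\lambda)$. Hence one proximal evaluation gives both $J_u(\lambda)$ and $\nabla J_u(\lambda)=r(w_u(\lambda))$. Put $\gap_u(\lambda)=D_u(\lambda)-\min D_u$.

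The multiplier update is built from an $(N,m)$-locator for
\begin{equation}\label{Ym}
Y=M^\top\mathbb B_q,\qquad m=\tfrac18\sqrt{N\tau\beta(q-1)}.
\end{equation}
Propositions~\ref{prop:ell} and~\ref{prop:st} construct such locators. Algorithm~\ref{alg:red} shrinks a known bound on $\gap_u$ by the factor $3/4$, and Algorithm~\ref{alg:main} is the complete method. The tolerances for stationarity and feasibility are $\epsilon$ and $\delta$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\textsc{Reduce}$(u,\bar\lambda,G)$}\label{alg:red}
Set $R=\sqrt{2G/(\beta(q-1))}$, $\ell=D_u(\bar\lambda)-G/2$, $a=\bar\lambda$, $S=\bar\lambda+R\,\mathbb B_q$, and $y(\lambda)=M^\top(\lambda-\bar\lambda)/R$.\;
Start the locator. Call $\lambda$ \emph{near} if $\|y(\lambda)-\hat y\|\le m$, where $\hat y$ is the current proposal.\;
\While{$S\neq\emptyset$, and fewer than $N$ rejections and fewer than $2N$ moves have been made}{
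\eIf{$S$ has no near point}{
\emph{Rejection}: send the locator the unit vector that points to $\hat y$ from its projection onto $y(S)$.\;}{
Pick a near $\nu\in S$ and set $b=a+(\nu-a)/N$.\;
$S\leftarrow\{\lambda\in S: J_u(b)+\ip{\nabla J_u(b)}{\lambda-b}+\psi(\lambda)\le\ell\}$.\;
\emph{Move}: if $S$ still has a near point $\nu'$, set $a\leftarrow a+(\nu'-a)/N$.\;}}
\Return $a$.
\end{algorithm}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Perturbed multiplier method for \eqref{P}}\label{alg:main}
Set $\lambda^0=0$ and $G_0=\Delta$.\;
\For{$k=0,1,\dots$}{
From $(\lambda,G)=(\lambda^k,G_k)$, repeat 20 times: $\lambda\leftarrow\textsc{Reduce}(u^k,\lambda,G)$, $G\leftarrow3G/4$.\;
Set $\lambda^{k+1}=\lambda$ and $u^{k+1}=w_{u^k}(\lambda)$.\;
Set $G_{k+1}=G_k/150+\frac{9\tau}{2}\|u^{k+1}-u^k\|^2$.\;
\lIf{$G_{k+1}\le\epsilon^2/(25\tau)$}{leave the loop}}
\While{$G>\delta^2/[16(\sigma_1^2/\tau+\beta)]$}{$\lambda\leftarrow\textsc{Reduce}(u^k,\lambda,G)$, $G\leftarrow3G/4$.}
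\Return $(w,\lambda)$ with $w=w_{u^k}(\lambda)$.
\end{algorithm}

\begin{remark}
An evaluation inside \textsc{Reduce} either supports an accelerated step of length $1/N$ or produces a deep cut. A larger $N$ slows the steps but deepens the cuts, as \eqref{Ym} shows. The complexity is set by the value of $N$ that balances these two effects.
\end{remark}

\section{Convergence Analysis}
The analysis has three parts. We first show that \textsc{Reduce} costs $\cO(N)$ evaluations. We then determine $N$ from the matrix. Finally, a Lyapunov function bounds the number of outer iterations. Assumptions~\ref{as1} and~\ref{as2} are in force throughout.

Define
\[
\Phi=\phi+\frac{\|r\|_{q'}^2}{2\beta},\qquad P_u=Q_u+\frac{\|r\|_{q'}^2}{2\beta}.
\]
Since $L\le\tau/2$,
\begin{equation}\label{sand}
\Phi(w)+\tfrac\tau4\|w-u\|^2\le P_u(w)\le\Phi(w)+\tfrac{3\tau}4\|w-u\|^2 .
\end{equation}
Let $\lambda_u^*$ be the minimizer of the strongly convex function $D_u$, and let $w_u^*=w_u(\lambda_u^*)$. Then
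\begin{equation}\label{opt}
r(w_u^*)+\nabla\psi(\lambda_u^*)=0 .
\end{equation}
The Fenchel--Young inequality gives $P_u(w)\ge C_u-D_u(\lambda)$ for all $w,\lambda$. By \eqref{opt}, equality holds at $(w_u^*,\lambda_u^*)$. Therefore
\[
E(u):=\min P_u=P_u(w_u^*)=C_u-\min D_u .
\]

\begin{proposition}\label{prop:dual}
For all $u,u',\lambda$,
\begin{align}
\gap_u(\lambda)&\ge\tfrac\tau4\|w_u(\lambda)-w_u^*\|^2+\tfrac{\beta(q-1)}2\|\lambda-\lambda_u^*\|_q^2,\label{growth}\\
\gap_{u'}(\lambda)&\le2\gap_u(\lambda)+\tfrac{9\tau}2\|u'-u\|^2.\label{track}
\end{align}
\end{proposition}
\begin{IEEEproof}
The function $g+\frac\tau2\|\cdot\|^2$ is $\tau/2$-strongly convex, so $\Omega$ is $2/\tau$-smooth. Add the lower bounds of Lemma~\ref{lem:conv} for $\Omega$ and $\psi$, both expanded at $\lambda_u^*$. The linear terms cancel by \eqref{opt}, which gives \eqref{growth}.

Next let $s=v_{u'}-v_u$, so that $\|s\|\le\frac{3\tau}2\|u'-u\|$. Smoothness of $\Omega$ gives
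\[
D_{u'}(\lambda)\le D_u(\lambda)+\ip{w_u(\lambda)}{s}+\|s\|^2/\tau .
\]
Convexity of $\Omega$ and $\psi$, together with \eqref{opt}, gives
\[
D_{u'}(\lambda')\ge\min D_u+\ip{w_u^*}{s}\quad\text{for every }\lambda'.
\]
Subtracting and using \eqref{growth}, we obtain
\[
\gap_{u'}(\lambda)\le\big(\sqrt{\gap_u(\lambda)}+\|s\|/\sqrt\tau\big)^2,
\]
and \eqref{track} follows.
\end{IEEEproof}

\begin{proposition}\label{prop:red}
Suppose that $\gap_u(\bar\lambda)\le G$ and that an $(N,m)$-locator for \eqref{Ym} is used. Then \textsc{Reduce} makes at most $3N+1$ proximal evaluations, and its output satisfies $\gap_u(a)\le3G/4$.
\end{proposition}
\begin{IEEEproof}
One evaluation determines $\ell$. Every other evaluation is followed by a move, by a rejection, or by an exit with $S=\emptyset$. In the last case neither counter has reached its limit. This proves the count.

Consider a move from $a$ to $a'$. We have $a'-b=(\nu'-\nu)/N$, and both $\nu$ and $\nu'$ are near the same proposal. By \eqref{Ym},
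\[
\frac{\|M^\top(a'-b)\|^2}{\tau}\le\frac{4R^2m^2}{\tau N^2}=\frac{G}{8N}.
\]
Let $T(\lambda)=J_u(b)+\ip{\nabla J_u(b)}{\lambda-b}+\psi(\lambda)$. This function is convex, $T\le D_u$, and $T(\nu')\le\ell$. Smoothness of $\Omega$ therefore yields
\[
D_u(a')\le T(a')+\frac G{8N}\le\Big(1-\frac1N\Big)D_u(a)+\frac{\ell+G/8}{N}.
\]
After $j$ moves, it follows that
\begin{equation}\label{moves}
D_u(a)\le\ell+\frac G8+\Big(1-\frac1N\Big)^j\frac{3G}8\le D_u(\bar\lambda).
\end{equation}
If $\gap_u(\bar\lambda)\le G/2$, this already proves the claim.

Otherwise $D_u(\lambda_u^*)<\ell$. By \eqref{growth}, $\lambda_u^*$ lies in the initial set $S$, and no cut removes it. In particular, $S$ is never empty and $y(\lambda_u^*)\in Y$.

At a rejection, $\hat y$ is at distance more than $m$ from the compact convex set $y(S)$. The vector $\theta$ sent to the locator thus satisfies $\ip{\theta}{y(\lambda_u^*)-\hat y}\le-m$. By Definition~\ref{def:loc}, this cannot happen $N$ times.

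The loop must therefore end after $2N$ moves. Then \eqref{moves} gives $D_u(a)\le\ell+G/4=D_u(\bar\lambda)-G/4$.
\end{IEEEproof}

We now construct the locators. Let $N_2$ be the least positive integer $N$ such that
\begin{equation}\label{N2}
\sum_i\ln_+\frac{32\sigma_i}{N\sqrt{\tau\beta}}\le\frac N5 .
\end{equation}

\begin{proposition}\label{prop:ell}
For $q=2$ and $N=N_2$, an $(N,m)$-locator for \eqref{Ym} exists.
\end{proposition}
\begin{IEEEproof}
Let $\pi$ be the law of $2M^\top\xi/\sqrt N$. It is a nondegenerate Gaussian measure on $\operatorname{Im}M^\top$. Start with $K_1=\operatorname{Im}M^\top$. Propose the mean $\hat y_t$ of $\pi$ conditioned on $K_t$, and set
\[
K_{t+1}=\{y\in K_t:\ip{\theta_t}{y-\hat y_t}\le0\}.
\]
By Lemma~\ref{lem:prob}(i), every $K_t$ has positive measure, so the rule is well defined.

Suppose that $y^*=M^\top\lambda$, with $\|\lambda\|\le1$, satisfies \eqref{loc}. Then no $\theta_t$ is orthogonal to $\operatorname{Im}M^\top$, so each cutting hyperplane is $\pi$-null. Lemma~\ref{lem:prob}(i) gives
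\begin{equation}\label{massup}
\pi(K_{N+1})\le(1-1/e)^N\le(2/3)^N<e^{-0.4N}.
\end{equation}
We bound the same measure from below. The set $K_{N+1}$ contains $y^*+Z$, where
\[
Z=\{y\in\operatorname{Im}M^\top:|\ip{\theta_t}{y}|\le m,\ t=1,\dots,N\}.
\]

First we remove the shift. Let $\eta=\sqrt N\lambda/2$, and let $Z'$ be the preimage of $Z$ under $2M^\top/\sqrt N$. The set $Z'$ is symmetric, so
\begin{align*}
\pi(y^*+Z)&=\Pr(\xi\in\eta+Z')\\
&=e^{-\|\eta\|^2/2}\,\E\big[\cosh\ip{\eta}{\xi}\,\mathbf 1_{Z'}(\xi)\big]\ge e^{-N/8}\pi(Z).
\end{align*}

Next we truncate the large singular values. Along the right singular vectors of $M$, the measure $\pi$ has independent coordinates with standard deviations $2\sigma_i/\sqrt N$. Put
\[
s=m\sqrt N/4=N\sqrt{\tau\beta}/32,
\]
and let $\pi'$ be obtained by replacing each $\sigma_i$ with $\min\{\sigma_i,s\}$. For $t\ge t'$, the density of $\mathcal N(0,t^2)$ is pointwise at least $t'/t$ times that of $\mathcal N(0,t'^2)$. Hence \eqref{N2} gives $\pi(Z)\ge e^{-N/5}\pi'(Z)$.

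Under $\pi'$, each $\ip{\theta_t}{y}$ has standard deviation at most $m/2$. Lemma~\ref{lem:prob}(ii) gives $\pi'(Z)\ge0.95^N$.

Altogether, $\pi(K_{N+1})\ge e^{-N/8-N/5}\,0.95^N>e^{-0.38N}$. This contradicts \eqref{massup}.
\end{IEEEproof}

For entrywise feasibility, define
\begin{equation}\label{Ninf}
\begin{gathered}
\kappa=\frac{(1+\ln p)\varrho}{\sqrt{\tau\beta}},\qquad t_0=2\sqrt{\ln_+(87\kappa)},\\
N_\infty=1+\big\lfloor16\,[(1+t_0)\kappa]^{2/3}\big\rfloor .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:st}
For $q'=2+\ln p$ and $N=N_\infty$, an $(N,m)$-locator for \eqref{Ym} exists.
\end{proposition}
\begin{IEEEproof}
Here $q-1=1/(1+\ln p)$ and $p^{1/q'}\le e$. Consequently $Y$ lies in the ball of radius $e\varrho$ about the origin, and $4e\varrho/m\le87\kappa$. The standard bound for a maximum of Gaussians gives
\begin{equation}\label{width}
\E h_Y(\xi)\le e\,\E\|M\xi\|_\infty\le e\varrho\sqrt{2(1+\ln p)} .
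\end{equation}
Start with $K_1=Y$. Let $\hat y_t$ be the Steiner point of $K_t$, or $0$ if $K_t$ is empty, and set
\[
K_{t+1}=\{y\in K_t:\ip{\theta_t}{y-\hat y_t}\le-m\}.
\]

Suppose that $K_{N+1}\ne\emptyset$, and fix $t\le N$. The function $\chi=h_{K_t}-h_{K_{t+1}}$ is nonnegative and $2e\varrho$-Lipschitz. The variable $X=\ip{\theta_t}{\xi}$ is standard normal. The Steiner point of $K_{t+1}$ lies in $K_{t+1}$, so Lemma~\ref{lem:prob}(iv) gives $m\le\E[X\chi(\xi)]$.

We have $X\le t_0+(X-t_0)_+$ and $\E(X-t_0)_+^2\le e^{-t_0^2/2}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:prob}(iii) then give
\begin{align*}
m&\le t_0\E\chi+\E(X-t_0)_+\E\chi+\operatorname{Cov}\big((X-t_0)_+,\chi\big)\\
&\le(1+t_0)\E\chi+2e\varrho\,e^{-t_0^2/4}\le(1+t_0)\E\chi+m/2 .
\end{align*}
Thus $\E h_{K_t}(\xi)$ decreases by at least $m/(2+2t_0)$ at each step. It stays nonnegative because the sets are nonempty. By \eqref{width} and \eqref{Ym},
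\[
N^{3/2}\le16\sqrt2\,e\,(1+t_0)\kappa\le64(1+t_0)\kappa,
\]
which contradicts \eqref{Ninf}.
\end{IEEEproof}

We turn to the outer iteration. Write $E_k=E(u^k)$ and $w_k^*=w_{u^k}^*$, and define the Lyapunov function
\[
\mathcal P_k=E_k-\phi_*+G_k/72 .
\]

\begin{proposition}\label{prop:lyap}
In each outer iteration of Algorithm~\ref{alg:main}, $\gap_{u^k}(\lambda^k)\le G_k$ and
\begin{equation}\label{lyap}
0\le\mathcal P_{k+1}\le\mathcal P_k-G_{k+1}/72,\qquad\mathcal P_0\le73\Delta/72 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
(i) \textbf{Initialization}. By \eqref{sand}, $E_0\le P_{u^0}(\bar w)\le\phi_*+\Delta$, which bounds $\mathcal P_0$. Since $Q_{u^0}\ge\phi$, we also have
\[
\gap_{u^0}(0)=E_0-\min Q_{u^0}\le\Delta=G_0 .
\]

(ii) \textbf{Validity of $G_k$}. Suppose that $\gap_{u^k}(\lambda^k)\le G_k$. As $(3/4)^{20}\le1/300$, Proposition~\ref{prop:red} gives $\gap_{u^k}(\lambda^{k+1})\le G_k/300$. Then \eqref{track} gives $\gap_{u^{k+1}}(\lambda^{k+1})\le G_{k+1}$, and \eqref{growth} gives
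\begin{equation}\label{close}
\|u^{k+1}-w_k^*\|^2\le G_k/(75\tau).
\end{equation}

(iii) \textbf{Descent}. From \eqref{sand} and \eqref{close},
\begin{align*}
E_k&\ge\Phi(w_k^*)+\tfrac\tau4\|w_k^*-u^k\|^2,\\
E_{k+1}&\le P_{u^{k+1}}(w_k^*)\le\Phi(w_k^*)+G_k/100 .
\end{align*}
Inserting these bounds and \eqref{close} into the definition of $G_{k+1}$,
\begin{align*}
G_{k+1}&\le\tfrac{1}{150}G_k+9\tau\|u^{k+1}-w_k^*\|^2+9\tau\|w_k^*-u^k\|^2\\
&\le\tfrac{146}{300}G_k+36(E_k-E_{k+1})\\
&\le\tfrac12G_k+36(E_k-E_{k+1}).
\end{align*}
Division by $36$ gives the descent inequality in \eqref{lyap}. Nonnegativity follows from $P_u\ge\Phi\ge\phi_*$.
\end{IEEEproof}

\begin{definition}\label{def:kkt}
Let $\operatorname{dist}(M^\top\lambda,\nabla f(w)+\partial g(w))\le\epsilon$. The pair $(w,\lambda)$ is
\begin{itemize}
\item an $(\epsilon,\delta)$-AKKT point if $\|r(w)+\beta\lambda\|\le\delta$;
\item an $(\epsilon,\delta)$-KKT point if $\|r(w)\|\le\delta$;
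\item an entrywise $(\epsilon,\delta)$-KKT point if $\|r(w)\|_\infty\le\delta$.
\end{itemize}
\end{definition}
For $\delta=\epsilon$, the first two notions imply those of \cite{zhou}.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let $\delta>0$, and let $0<\epsilon^2\le\tau\Delta$. With either locator, Algorithm~\ref{alg:main} stops after at most $1+1825\,\tau\Delta/\epsilon^2$ gradient evaluations and
\begin{equation}\label{total}
\cO\Big(N\Big[\frac{\tau\Delta}{\epsilon^2}+\ln\Big(2+\frac{\epsilon^2(\sigma_1^2+\tau\beta)}{\tau^2\delta^2}\Big)\Big]\Big)
\end{equation}
proximal evaluations. The hidden constant is absolute. The output is
\begin{enumerate}
\item[(i)] an $(\epsilon,\delta)$-AKKT point, if $q=2$, $N=N_2$ and $\beta>0$ is arbitrary;
\item[(ii)] an $(\epsilon,\delta)$-KKT point, if $q=2$, $N=N_2$ and $\beta=\delta^2/(9\Delta)$;
\item[(iii)] an entrywise $(\epsilon,\delta)$-KKT point, if $q'=2+\ln p$, $N=N_\infty$ and $\beta=\delta^2/(9\Delta)$.
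\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Summing \eqref{lyap} gives $\sum_{k\ge1}G_k\le73\Delta$. So the test $G_{k+1}\le\epsilon^2/(25\tau)$ fails at most $1825\,\tau\Delta/\epsilon^2$ times. Each outer iteration uses one gradient and, by Proposition~\ref{prop:red}, $\cO(N)$ proximal evaluations.

Let $k$ be the last outer iteration. The final loop starts with
\[
G\le G_k/300\le G_{k+1}/2\le\epsilon^2/(50\tau).
\]
Its length is therefore bounded by a constant times the logarithm in \eqref{total}. This proves the counts.

Both $\lambda^{k+1}$ and the final $\lambda$ have $\gap_{u^k}$ at most $G_{k+1}/2$. By \eqref{growth}, both $u^{k+1}$ and $w$ lie within $\sqrt{2G_{k+1}/\tau}$ of $w_k^*$. Also $\|u^{k+1}-u^k\|^2\le2G_{k+1}/(9\tau)$. Hence
\[
\|w-u^k\|\le\Big(2\sqrt2+\frac{\sqrt2}3\Big)\sqrt{\frac{G_{k+1}}\tau}\le\frac{2\epsilon}{3\tau}.
\]
The optimality condition of \eqref{step} is
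\[
M^\top\lambda-\nabla f(u^k)-\tau(w-u^k)\in\partial g(w).
\]
Thus the stationarity residual is at most $(L+\tau)\|w-u^k\|\le\epsilon$.

When the final loop ends, \eqref{growth} gives
\begin{equation}\label{pol}
\|M(w-w_k^*)\|\le2\sigma_1\sqrt{G/\tau}\le\delta/2 .
\end{equation}
If $q=2$, it also gives $\beta\|\lambda-\lambda_{u^k}^*\|\le\sqrt{2\beta G}\le\delta/2$. Together with \eqref{opt}, these two bounds prove (i).

Finally, \eqref{sand} and \eqref{lyap} give
\[
\frac{\|r(w_k^*)\|_{q'}^2}{2\beta}\le E_k-\phi_*\le\frac{73\Delta}{72}.
\]
For $\beta=\delta^2/(9\Delta)$, this implies $\|r(w_k^*)\|_{q'}\le\delta/2$. Since $q'\ge2$, \eqref{pol} yields $\|r(w)\|_\infty\le\|r(w)\|_{q'}\le\delta$. This proves (ii) and (iii).
\end{IEEEproof}

The next result makes $N$ explicit. Taking $\delta=\epsilon$ gives the rows of TABLE~\ref{tab}.

\begin{corollary}\label{cor}
Let $\Lambda=1/(3\sqrt{\tau\beta})$, so that $\Lambda=\sqrt{\Delta/\tau}/\delta$ in cases (ii) and (iii) of Theorem~\ref{thm}. Then:
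\begin{enumerate}
\item[(a)] $N_2\le1+\max\{96\Lambda\sigma_{j+1},\ 5j\ln_+(96\Lambda\sigma_1)\}$ for every integer $j\ge0$;
\item[(b)] $N_2\le1+(96\Lambda\|M\|_F)^{2/3}$;
\item[(c)] $N_2\le1+[96(5\alpha)^\alpha\Lambda\bar\sigma]^{1/(1+\alpha)}$ if $\alpha>0$ and $\sigma_i\le\bar\sigma i^{-\alpha}$ for all $i$;
\item[(d)] $N_\infty=\tilde\cO(1+(\Lambda\varrho)^{2/3})$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The summands in \eqref{N2} are $\ln_+(96\Lambda\sigma_i/N)$. For (a), those with $i>j$ vanish once $N\ge96\Lambda\sigma_{j+1}$, and each of the others is at most $\ln_+(96\Lambda\sigma_1)$. For (b), use $\ln_+t\le t^2/5$. For (c), use
\[
\sum_{i\ge1}\ln_+(ti^{-\alpha})\le\int_0^\infty\ln_+(ts^{-\alpha})\,ds=\alpha t^{1/\alpha}
\]
with $t=96\Lambda\bar\sigma/N$. Part (d) restates \eqref{Ninf}.
\end{IEEEproof}

In (a), the choice $j=0$ recovers the rate $\cO(\epsilon^{-3})$. The choice $j=\operatorname{rank}M$ shows that, on every fixed problem, the rate asserted in \cite{zhou} is attained up to one logarithm.

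We now show that the dependence on $\delta$ is unavoidable, even when the matrix is fully known.

\begin{proposition}\label{prop:low}
Let $c=0$ and $n\ge1$, and let $A$ satisfy
\[
\sigma_{2n}(A)>4n\epsilon\delta/\Delta,\qquad\dim\ker A\ge2n .
\]
Consider a deterministic method that makes fewer than $n$ proximal evaluations, with arbitrary proximal parameters. There is a convex problem \eqref{P} with $f=0$, $\phi\ge0$ and $\phi(0)=\Delta$ on which its output is not an $(\epsilon,\delta)$-KKT point.
\end{proposition}
\begin{IEEEproof}
Let $H^1$ be the indicator of $\{0\}$, and let $V$ be the span of the top $2n$ right singular vectors of $A$. For orthonormal $\zeta_1,\dots,\zeta_n\in\ker A$ and orthonormal $\eta_1,\dots,\eta_n\in V$, put
\[
s_j=\ip{x}{\zeta_j+\eta_j},\qquad t_j=\ip{x}{\zeta_j-\eta_j}.
\]
With $\omega=2\epsilon\sqrt n$, define $F^1(x)=(\Delta-\omega s_1)_+$ if $t_j=s_{j+1}$ for all $j<n$, and $F^1(x)=+\infty$ otherwise.

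The vectors $\zeta_j\pm\eta_j$ are mutually orthogonal. So the proximal map acts separately on $s_1$ and on each pair $(t_j,s_{j+1})$. It leaves zero pairs and all remaining directions unchanged.

Pad the queries with zeros and regard the output as query $n$. After query $j$, choose $\zeta_j$ and $\eta_j$ orthogonal to the first $j$ queries and to the vectors already chosen. This imposes at most $2n-1$ conditions in each subspace, so it is possible. Query $j$ then has $s_i=t_i=0$ for $i\ge j$, and its answer involves only vectors of index at most $j$. The construction is thus consistent, and the output has $s_n=0$.

Suppose that the output is an $(\epsilon,\delta)$-KKT point. Then $z=0$, $x\in\operatorname{dom}F^1$ and $\|Ax\|\le\delta$. Telescoping gives
\[
s_1=\sum_{j<n}(s_j-t_j)=2\sum_{j<n}\ip{x}{\eta_j}\le\frac{2\sqrt n\,\delta}{\sigma_{2n}(A)}<\frac\Delta\omega .
\]
Hence, near $x$, the function $F^1$ is affine with slope $-\omega$ along $\zeta=\sum_j\zeta_j\in\ker A$. For every $v\in\partial F^1(x)$ and every $\lambda$, we get $\ip{v-A^\top\lambda}{\zeta}=-\omega$. So $\|v-A^\top\lambda\|\ge\omega/\sqrt n=2\epsilon$, a contradiction.
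\end{IEEEproof}

\begin{remark}
Take $B=0$ and assume that $\ker A$ is large enough. If $\sigma_i=i^{-\alpha}$ for sufficiently many $i$, Proposition~\ref{prop:low} requires order $(\Delta/(\epsilon\delta))^{1/(1+\alpha)}$ evaluations. If $A$ consists of $2n$ orthogonal rows of equal norm, it requires order $(\|A\|_F\Delta/(\epsilon\delta))^{2/3}$ for a suitable $n$. The latter bound also holds for entrywise feasibility, with $\varrho$ in place of $\|A\|_F$, because $\|Ax\|\le\sqrt{2n}\|Ax\|_\infty$. Thus the exponents of $\delta$ in (b)--(d) are optimal.

If $f=0$, $g$ is convex and the start is feasible, we may take $\tau=\epsilon^2/\Delta$. Let $n$ be the largest integer with $\sigma_{2n}>4n\epsilon\delta/\Delta$. Part (a) with $j=2n+1$ then shows that \eqref{total} is $\tilde\cO(n+1)$. So in this case the bound is tight up to logarithms for every spectrum.

In the nonconvex case, the factor $\epsilon^{-2}$ is necessary on its own \cite{cdhs}. We have not shown that its product with $N$ is necessary.
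\end{remark}

\begin{remark}\label{rem:source}
The KKT assertion of \cite[Theorem 1]{zhou} treats as constant a quantity that depends on $\beta$. Consider
\[
\min\ \tfrac12(x_1^2+x_2^2+z^2)\quad\text{s.t.}\quad x_1-z=0 .
\]
The parameter conditions of \cite{zhou} require $\tau_F>\rho$, $\tau_F>2d\rho$ and $d>(1-\rho\beta)(2-\rho\beta)/(4\rho\beta)$, in their notation. Distinguishing the cases $\rho\beta\le1/2$ and $\rho\beta>1/2$ gives $\tau_F>3/(8\beta)$.

PPG-ADMM produces $x_2^k=(1-1/\tau_F)^kx_2^0$. For $\beta=1/K$ and $K\ge6$, its stationarity residual is therefore at least $|x_2^k|\ge e^{-7}|x_2^0|$ for all $k\le K+1$, however large $K$ is.
\end{remark}

\begin{remark}\label{rem:H}
Suppose that $H^1$ is known explicitly, so that only evaluations of $F^1$ are counted. The $z$-part of $\Omega$ can then be moved from $J_u$ into the term $\psi$ of the cuts. Apart from \eqref{growth}, the proof of Proposition~\ref{prop:red} uses only the convexity of that term. Hence the locator is needed only for $A^\top\mathbb B_q$, and $N_2$ and $N_\infty$ may be computed from $A$ alone. This covers inequality constraints written with slack variables.
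\end{remark}

\section{Application: Coordinated Partial Consensus}
Consider the network problem treated in \cite{zhou},
\[
\min\ \sum_i\big(f_i^0+f_i^1\big)(x_i)\quad\text{s.t.}\quad A_{ij}x_i+A_{ji}x_j\in\mathcal C_{ij},
\]
with one closed convex set $\mathcal C_{ij}$ for each edge. Slack variables put it in the form \eqref{P}, with $B=I$ and $H^1$ an indicator function.

Suppose that each agent holds its own objective, while a coordinator knows the matrices and the sets. A proximal evaluation is then one communication round. The coordinator sends agent $i$ its block of $A^\top\lambda$, and the agent returns its block of \eqref{step} and one scalar.

Let the rows of all matrices $[A_{ij}\ A_{ji}]$ have norm at most $\varrho$. By Theorem~\ref{thm}(iii) and Remark~\ref{rem:H},
\[
\tilde\cO\Big(\frac{\tau\Delta}{\epsilon^2}+\frac{\varrho^{2/3}\tau^{2/3}\Delta^{4/3}}{\epsilon^2\delta^{2/3}}\Big)
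\]
rounds give an $\epsilon$-stationary point at which every scalar edge equation holds to within $\delta$. Apart from $\Delta$, the network enters only through logarithms. For exact consensus, $\varrho=\sqrt2$ on every graph. Unlike the scheme in \cite{zhou}, this one is not decentralized.

\section{Conclusion}
This paper has bounded the proximal complexity of linearly constrained NCOPs in terms of the whole spectrum of the constraint matrix, with no constraint qualification. The exponent $3$ falls to $8/3$ for bounded Frobenius norm or entrywise feasibility, and it approaches $2$ as the singular values decay faster.

These are oracle bounds. The multiplier update requires convex projections and Gaussian integrals, whose arithmetic cost we have not analyzed. A cheaper locator and a lower bound for the full product $N\epsilon^{-2}$ remain open.

\begin{thebibliography}{99}
\bibitem{xu} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' \emph{SIAM J. Optim.}, 2022.
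\end{thebibliography}

\end{document}
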